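# A Language Can Asymptotically Attain the Information Locality Bound While Its Mirror Image Needs a Sliding Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hahn, Degen and Futrell bound a listener's memory from below using the conditional mutual informations $I_t$ of a language. Storing a window of recent words gives an upper bound. We show that both bounds are attained for every summable sequence $I_t\ge0$ and every entropy rate, to leading order as these quantities are scaled up and the vocabulary grows. One language can attain the lower bound at every positive excess surprisal while its mirror image attains the upper bound. At any given positive excess surprisal, non-ergodic mixtures realize every intermediate pair of values. The window can be necessary even when a summary computed offline attains the lower bound.

For binary ergodic languages with $\sum_{t>T}I_t\asymp T^{-\alpha}$, $0<\alpha<1$, we determine the possible forward and backward memory exponents: they fill the square $[1/\alpha-1,\,1/\alpha]^2$. For $\alpha\le1/2$, we also determine their joint range with the two offline exponents.

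**Contents**

1. Formal Setting and Earlier Results
2. Two Entropy Inequalities
3. Attaining Both Bounds for Every Profile
4. Binary Languages with Power-Law Decay
5. Consequences and Limitations

## 1 Formal Setting and Earlier Results

This section defines the memory costs to be compared and records what is known about them. The model is that of Hahn, Degen and Futrell (2020), henceforth HDF. Logarithms are in base 2.

### 1.1 Mathematical Assumptions

#### 1.1.1 Ingredient 1: Languages and Profiles

A *language* is a stationary process $W=(w_t)_{t\in\mathbb Z}$ over a finite vocabulary. Its *mirror image* is $W^*=(w_{-t})_{t\in\mathbb Z}$. Put

$$h_t=\mathrm H[w_0\mid w_{-t\ldots-1}],\qquad h=\lim_t h_t,\qquad e_t=h_t-h,\qquad H_T=\sum_{t=0}^{T-1}h_t .$$

We call $(h_t)_{t\ge0}$ the *profile*. It is equivalent to the entropy rate $h$ together with the values $I_t=h_{t-1}-h_t$. A language and its mirror image have the same profile (HDF, Section 1.5).

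#### 1.1.2 Ingredient 2: Summaries and Listeners

A *summary* is a discrete variable $m$ satisfying HDF's No Mindreading condition $m\perp w_{\ge0}\mid w_{<0}$. A *listener* is a sequence $(m_t)$, jointly stationary with $W$, such that $m_0$ is a summary and $m_{t+1}$ is a fixed function of $(m_t,w_t)$.

When $W$ is built from hidden variables, we take the memory to be independent of them given $W$. This does not change its joint law with $W$. A summary is then a randomized function of $w_{<0}$.

#### 1.1.3 Ingredient 3: Three Memory Costs

Fix an excess surprisal $\varepsilon>0$.

1. The **incremental cost** $M_W(\varepsilon)$ is the infimum of $\mathrm H[m_0]$ over listeners with $\mathrm H[w_0\mid m_0]\le h+\varepsilon$. This is the memory–surprisal tradeoff.
2. The **offline cost** $C_W(\varepsilon)$ is the infimum of $\mathrm H[m]$ over summaries with $\mathrm H[w_t\mid m,w_{0\ldots t-1}]\le h+\varepsilon$ for every $t\ge0$.
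3. The **retrieval cost** $R_W(\varepsilon)$ is the infimum of $\mathrm H[m]$ over summaries with $\mathrm H[w_0\mid m]\le h+\varepsilon$.

Clearly $R_W\le C_W$. In HDF's retrieval model (their Section 1.3), the entropies of working memory and retrieved material add up to at least $R_W$, provided the pair satisfies No Mindreading.

A summary counted in $C_W$ has $\mathrm I[w_{<0}:w_{0\ldots T-1}\mid m]\le T\varepsilon$ for all $T$. Thus, at every horizon $T$, the predictive rate–distortion function (Still, 2014; Hahn and Futrell, 2019) at distortion $T\varepsilon$ is at most $C_W(\varepsilon)$.

### 1.2 The Locality Bound and the Window Bound

For any nonincreasing sequence $h_t\ge0$, define

$$L(\varepsilon)=\sum_{t\ge0}(e_t-\varepsilon)^+,\qquad U(\varepsilon)=\inf\{\mathbb E H_\tau:\ \mathbb E e_\tau\le\varepsilon\}, \tag{1}$$

where $\tau$ ranges over finitely supported random nonnegative integers. Both functions are convex, nonincreasing and continuous on $(0,\infty)$. The function $L$ linearly interpolates the points $L(e_T)=\sum_{t\le T}tI_t$ of HDF's Information Locality Bound.

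**Proposition 1** (known). *Every language satisfies $L\le C_W\le M_W\le U+1$.*

*Proof.* A summary counted in $C_W$ satisfies, for all $T$,

$$\mathrm H[m]\ge \mathrm I[m:w_{0\ldots T-1}]\ge\sum_{t<T}(e_t-\varepsilon).$$

This is HDF's argument. The second inequality holds because $m_t$ is a function of $(m_0,w_{0\ldots t-1})$. For the third, a listener draws $\tau$ once and stores it along with the last $\tau$ words. Two values of $\tau$ suffice in (1), since it is a linear program with two constraints. □

We will use one further property of $U$. If $U(\varepsilon)>0$, a supporting line at $\varepsilon$ gives $\lambda>0$ such that

$$h_T+\lambda H_T\ \ge\ h+\varepsilon+\lambda U(\varepsilon)\qquad\text{for all }T\ge0. \tag{2}$$

Moreover $\lambda\le1$. Indeed, $T=0$ gives $\lambda U(\varepsilon)\le e_0-\varepsilon$, while $H_T\ge e_0-e_T$ gives $U(\varepsilon)\ge e_0-\varepsilon$.

### 1.3 Relation to Prior Work

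**Tightness.** HDF give processes for which a window is suboptimal and their bound is loose (Sections 2.1–2.2). They state without proof that no better bound depends only on $I_t$. Chen et al. (2025) derive a related mutual-information bound on the state of language models. Sharan et al. (2018) bound the window length needed for prediction, with a matching lower bound for window-based predictors. They also observe, using Harsha et al. (2007), that exact prediction can cost exponentially more than the past–future information. Theorem 1 below covers all listeners and all profiles, with sharp leading constants.

**Reversal.** The memory needed for exact prediction can change by an unbounded amount under reversal (Ellison et al., 2011; Thompson et al., 2018). Predictive rate–distortion curves can also be asymmetric (Marzen and Crutchfield, 2014). We find the asymptotic range of this asymmetry for approximate prediction, given the profile.

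**Incrementality.** For exact prediction, the minimal sufficient summary can be updated recursively (Shalizi and Crutchfield, 2001). Marzen and Crutchfield (2014) point out that lossy features need not have this property. Feng and Meng (2026), building on Braverman et al. (2020), separate $O(1)$ offline bits from $\Theta(\log n)$ online bits for estimating a window count under squared error. For log loss, we show that the gap can be the whole interval from $L$ to $U$, and a power of $1/\varepsilon$ in a single binary language.

## 2 Two Entropy Inequalities

Here, we prove the two lemmas behind the lower bounds.

### 2.1 Hashing Nested Prefixes

Fix integers $0=p_0<p_1<\dots<p_q\le P$. A *random staircase matrix* is a $q\times P$ matrix over $\mathbb F_2$ whose $k$-th row has a 1 in position $p_k$ and zeros after it. All other entries are independent fair bits.

The proof below adapts the collision argument of the leftover hash lemma (Impagliazzo et al., 1989). It reuses one matrix for many columns, as in block-source extraction (Nisan and Zuckerman, 1996).

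**Lemma 1.** *Let $Z$ be a uniform $P\times N$ binary matrix, let $V$ be discrete, and let $G$ be a random staircase matrix independent of $(V,Z)$. For $0<\lambda\le1$, put $\phi=\min_{0\le k\le q}(q-k+\lambda p_k)$. Then*

$$\mathrm H[GZ\mid V,G]\ \ge\ N\big(\phi-\log(q+1)\big)-\lambda\,\mathrm I[V:Z].$$

*Proof.* First let $N=1$. Let $\pi_k$ be the conditional probability, given $V$, of the observed value of $Z_{1\ldots p_k}$, with $\pi_0=1$. Define $\pi$ likewise for all of $Z$. Given $V$, draw a copy $Z'$ of $Z$ independently of $(Z,G)$.

Suppose $k$ is the largest index such that $Z$ and $Z'$ agree in their first $p_k$ coordinates. Each of the rows $k+1,\ldots,q$ then annihilates $Z+Z'$ with probability at most $1/2$, independently. By Jensen's inequality over $G$,

$$-\mathrm H[GZ\mid V,G]=\mathbb E\log\Pr[GZ'=GZ\mid V,Z,G]\le\mathbb E\log\sum_{k=0}^q2^{k-q}\pi_k .$$

Put $g_k=2^{p_k}\pi_k$ and $g=2^P\pi$. Since $\pi_k\le\pi_k^\lambda$, the $k$-th summand is at most $2^{-\phi}g_k^\lambda$. The right side is therefore at most

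$$-\phi+\lambda\,\mathbb E\log g+\log\sum_{k=0}^q\mathbb E\big[(g_k/g)^\lambda\big].$$

Now $\mathbb E\log g=\mathrm I[V:Z]$. Also $\mathbb E[g_k/g\mid V]\le\sum_z2^{-P}g_k(z)=1$, so each expectation in the last sum is at most 1. This proves the case $N=1$.

For general $N$, apply this case to column $Z^c$ with side information $(V,Z^{<c})$. Then sum over $c$, using

$$\mathrm H[GZ\mid V,G]\ge\sum_c\mathrm H[GZ^c\mid V,Z^{<c},G],\qquad \sum_c\mathrm I[V,Z^{<c}:Z^c]=\mathrm I[V:Z].\qquad\square$$

### 2.2 Sealing a Key

Let $X$ be a table of $r$ independent uniform $b$-bit entries, and let $J$ be a uniform index independent of $(X,V)$. Subadditivity of entropy gives the standard bound for the index problem (see Kremer et al., 1999):

$$\mathrm H\big[X[J]\mid V,J\big]\ \ge\ b-\mathrm I[V:X]/r. \tag{3}$$

Consequently, a key encrypted with a random entry of a large table is nearly useless to someone who has not stored much of the table. This idea comes from bounded-storage cryptography (Maurer, 1992).

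**Lemma 2.** *Let $\zeta$ be a table of $K$ independent uniform entries of $\mathbb F_2^\kappa$. Let $(J,D)$ be uniform on $\mathbb F_2^\kappa\times\{1,\ldots,K\}$ and independent of $(\zeta,E)$. Let $(V,Z)$ be a function of $(E,D,J+\zeta[D])$, and let $f$ take at most $2^b$ values. If $\tilde J$ is a copy of $J$ independent of everything else, then*

$$\mathrm H[f(J,V,Z)\mid V,J]\ \ge\ \mathrm H[f(\tilde J,V,Z)\mid V,\tilde J]-b\sqrt{\mathrm I[E:\zeta]/K}-1 .$$

*Proof.* Put $\delta=\mathrm I[E:\zeta]/K$. By (3),

$$\mathrm I[J:V,Z]\le \mathrm I\big[J:J+\zeta[D]\mid E,D\big]=\kappa-\mathrm H\big[\zeta[D]\mid E,D\big]\le\delta .$$

By Pinsker's inequality, the laws of $(J,V,Z)$ and $(\tilde J,V,Z)$ can be coupled to agree on an event $\Omega$ of probability at least $1-\sqrt\delta$. Let $a$ be $\Pr[\Omega]$ times their common conditional entropy of $f$ on $\Omega$. The entropy on the left of the claim is at least $a$. The entropy on the right is at most $a+b\sqrt\delta+1$, because revealing whether $\Omega$ occurred removes at most one bit. □

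## 3 Attaining Both Bounds for Every Profile

Here, we construct languages whose words obey agreement rules that change at random. A short marker in each word may announce upcoming rules. The marker is *open*, *sealed* or *absent*, and there is one marker for each reading direction.

**Theorem 1.** *Let $(h_t)$ be any nonincreasing sequence of nonnegative reals, with $L$ and $U$ as in (1). For $\sigma,\sigma'\in\{\text{open},\text{sealed},\text{absent}\}$ and $n\ge1$, there are mixing finite-state hidden Markov languages $W_n^{\sigma,\sigma'}$, with vocabulary size $2^{O(n^5)}$, that have the following properties.*

*(a) Up to renaming words, the mirror image of $W_n^{\sigma,\sigma'}$ is $W_n^{\sigma',\sigma}$.*

*(b) The profile of $W_n^{\sigma,\sigma'}$, divided by $n^5$, converges uniformly to $(h_t)$. For every finite $F\subset\mathbb Z$, the entropies $\mathrm H[(w_s)_{s\in F}]$ of the nine languages differ by $O(n^3|F|)$.*

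*(c) For every $\varepsilon>0$, the costs of $W_n^{\sigma,\sigma'}$ have these limits as $n\to\infty$:*

| $\sigma$ | $n^{-5}C(n^5\varepsilon)$ | $n^{-5}M(n^5\varepsilon)$ |
|---|---|---|
| open | $L(\varepsilon)$ | $L(\varepsilon)$ |
| sealed | $L(\varepsilon)$ | $U(\varepsilon)$ |
| absent | $U(\varepsilon)$ | $U(\varepsilon)$ |

*When $\sigma$ is absent, also $n^{-5}R(n^5\varepsilon)\to U(\varepsilon)$.*

The choice (open, absent) gives the statement in the title. The proof occupies Sections 3.1–3.4.

### 3.1 Defining the Process

**Content.** Set

$$N=n^4,\qquad d_t=\lceil nh_{\min(t,n)}\rceil+1,\qquad d=d_0 .$$

Then $nh_t\le d_t\le nh_t+ne_n+2$. The content $x_s$ of word $s$ consists of $d$ *rows* $x_{s,1},\ldots,x_{s,d}\in\mathbb F_2^N$. Row $i$ has *length* $\ell_i=\min\{t:d_t<i\}$, so that $\ell_i>t$ exactly when $i\le d_t$. The first $d_n\ge1$ rows have infinite length and are called *free*. All other lengths are at most $n$.

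For each non-free row $i$ and each pair of times $u<v$ with $v-u=\ell_i$, impose the *rule*

$$x_{u,i}+x_{v,i}+\sum_{j<i}\big(a_{u,j}x_{u,j}+a_{v,j}x_{v,j}\big)+\sum_{u<s<v}\sum_{j=1}^d a_{s,j}x_{s,j}=0. \tag{4}$$

Each rule has its own coefficients $a_{s,j}$, and all coefficients are independent fair bits. Given the coefficients, $x$ has the Haar distribution on the group of solutions. This definition is invariant under shifts and under time reversal.

A solution of the rules contained in an interval extends by one word to the right. To extend it, go through the rows in increasing order. An entry is forced if the rule ending there fits in the enlarged interval, and is unconstrained otherwise. The same works to the left. Hence, given the coefficients, $x$ on an interval is uniform over the solutions of the rules contained in that interval.

Let $A_v$ list the coefficients of the rules ending at $v$. It has $\kappa\le d^2(n+1)=O(n^3)$ bits. The extension property gives

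$$\mathrm H[x_0\mid x_{-t\ldots-1},(A_v)_{v\in\mathbb Z}]=Nd_t,\qquad A_{\ge0}\perp(x_{<0},A_{<0}). \tag{5}$$

**Markers.** Word $w_s$ consists of $x_s$, a forward marker of type $\sigma$, and a backward marker of type $\sigma'$. The forward marker is

- *open:* $A_{s+n}$;
- *sealed:* $(z_s,\ D_s,\ A_{s+n}+z_{s-D_s})$;
- *absent:* empty.

The *pads* $z_s$ are uniform $\kappa$-bit strings, and the *pointers* $D_s$ are uniform on $\{1,\ldots,K\}$ with $K=n^6$. They are independent of each other, of the content and of the coefficients. We call the third field of a sealed marker its *ciphertext*.

The backward marker is defined in the same way in reversed time, with its own pads and pointers. It refers to the rules starting at $s-n$. This proves (a). Backward markers at negative times involve only rules ending before time 0.

### 3.2 Mixing and Profile

By (5), the last $n$ contents form a finite Markov chain, driven by the new coefficients and the new free rows. This chain can reach the zero state from any state. With zero coefficients, non-free row $i$ repeats with period $\ell_i$. Its entries can be cancelled one at a time, by switching on the coefficient of the free entry $x_{v,1}$ and choosing that entry suitably.

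The zero state has a self-loop, so there is a single aperiodic recurrent class. Each word is a function of a finite stretch of this chain, its driving variables, the pads and the pointers. The language is therefore a mixing hidden Markov process.

The two markers in $w_0$ and the list $A_0$ together have at most $\nu=5\kappa+2\log K=O(n^3)$ bits. Given $A_0$ and the last $t$ words, the first $d_t$ rows of $x_0$ determine the others. The markers are independent of $x$ given the coefficients. With (5), this yields

$$Nd_t\ \le\ \mathrm H[w_0\mid w_{-t\ldots-1}]\ \le\ Nd_t+\nu .$$

All nine languages have the same content process, so (b) follows. Applying the proof of Proposition 1 with fixed $T$ and $\tau$, and using continuity of $U$, we get for all types

$$\liminf_n n^{-5}C(n^5\varepsilon)\ge L(\varepsilon),\qquad\limsup_n n^{-5}M(n^5\varepsilon)\le U(\varepsilon). \tag{6}$$

### 3.3 Attaining the Locality Bound

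**Open Markers.** Fix an integer $\tau\ge0$. Before word $s$, the listener stores $A_s,\ldots,A_{s+n-1}$. For each rule of length at most $\tau$ with $u<s\le v$, it also stores the sum of the terms of (4) at times before $s$. These sums are the state of a syndrome trellis (Wolf, 1978). They can be updated because every rule involving $x_s$ is announced in $w_s$ or earlier.

The surprisal is at most $Nd_\tau+\nu$. Row $i$ has $\ell_i$ rules in progress at any time, so the memory is at most

$$n\kappa+N\sum_{i:\,\ell_i\le\tau}\ell_i=n\kappa+N\sum_{t<\tau}(d_t-d_\tau)=n^5\big(L(e_\tau)+o(1)\big).$$

The function $L$ is affine between consecutive values $e_\tau$. Randomizing between two values of $\tau$ costs at most one bit and attains any point $(\varepsilon',L(\varepsilon'))$ in the limit. Letting $\varepsilon'\uparrow\varepsilon$ gives $\limsup n^{-5}M(n^5\varepsilon)\le L(\varepsilon)$.

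**Sealed Markers.** The same partial sums at time 0 are still a function of $w_{<0}$, because the full past decrypts $A_0,\ldots,A_{n-1}$. Take them as a summary $m$. Given $m$, $w_{0\ldots t-1}$ and $A_t$, the first $d_\tau$ rows of $x_t$ determine the others. Thus $\mathrm H[w_t\mid m,w_{0\ldots t-1}]\le Nd_\tau+\nu$ for all $t\ge0$. As before, $\limsup n^{-5}C(n^5\varepsilon)\le L(\varepsilon)$.

### 3.4 Window-Based Model Is Optimal

If $\sigma$ is absent, let $m$ be any summary. If $\sigma$ is sealed, let $m=m_0$ be the state of any listener. Suppose the excess surprisal is at most $n^5\varepsilon$. We must show $\mathrm H[m]\ge n^5(U(\varepsilon)-o(1))$. We may assume $U(\varepsilon)>0$ and $\mathrm H[m]\le n^5U(\varepsilon)$. Take $\lambda$ from (2).

**The Rules Form a Staircase Matrix.** Order the entries $x_{-t,i}$, $1\le t\le n$, lexicographically by $(t,i)$. Call an entry *basic* if $i\le d_{t-1}$. Let $Z$ be the matrix whose rows are the basic entries, in this order, and put $A'=(A_{-n},\ldots,A_{-1})$.

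By leftward extension, $Z$ is uniform and independent of $A'$. Each non-basic entry is a linear combination of earlier basic entries, with coefficients determined by $A'$.

There are $q=d-d_n$ rules ending at time 0. For the rule in row $i$, let $y_i$ be the sum of its terms at negative times. By (4), $y_i$ is the basic entry $x_{-\ell_i,i}$ plus a uniformly random combination of all earlier entries. Now substitute for the non-basic entries. Each earlier basic entry has its own fair coefficient, so the resulting coefficients are still independent and fair.

After sorting the rules by the position of $x_{-\ell_i,i}$, we therefore have $y=GZ$ with $G=G(A_0,A')$. For every fixed $A'$, this is a random staircase matrix.

Given $A_0$, the content $x_0$ corresponds bijectively to $y$ together with the free rows at time 0. These free rows are independent of the past, the coefficients and $m$. With $V=(m,A')$, we obtain

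$$\mathrm H[w_0\mid m]\ge Nd_n+\mathrm H[GZ\mid V,A_0],\qquad \mathrm I[V:Z]\le \mathrm H[m]. \tag{7}$$

**Absent Markers.** By (5), $A_0$ is independent of $(V,Z)$. Hence $G$ is independent of $(V,Z)$ too, and conditioning on $A_0$ in (7) is equivalent to conditioning on $G$. Lemma 1 gives

$$\mathrm H[w_0\mid m]+\lambda \mathrm H[m]\ \ge\ N\min_{0\le k\le q}(d-k+\lambda p_k)-o(n^5). \tag{8}$$

**Sealed Markers.** Apply Lemma 2 with $J=A_0$, $D=D_{-n}$ and $\zeta=(z_{-n-1},\ldots,z_{-n-K})$. Let $E$ consist of $m_{-n}$, $A'$, and everything in $w_{-n\ldots-1}$ except the forward pointer and ciphertext at time $-n$.

By (5), $(J,D)$ is independent of $(\zeta,E)$. Because the listener is incremental, $(V,Z)$ is a function of $(E,D,J+\zeta[D])$. If we remove $m_{-n}$ and the remaining forward ciphertexts from $E$, what is left is independent of $\zeta$. Therefore

$$\mathrm I[E:\zeta]/K\le(\mathrm H[m]+n\kappa)/K=O(1/n).$$

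Replacing $A_0$ by an independent copy in (7) thus costs at most $O(qNn^{-1/2})+1=o(n^5)$. So (8) holds in this case as well.

**Evaluating the Minimum.** Suppose the $k$-th rule belongs to row $i$, of length $t$. Put $j=d_{t-1}-i\ge0$. Counting entries and rules gives

$$p_k=\sum_{s<t}d_s-j,\qquad k=d-d_t-j .$$

For $k=0$, these formulas hold with $t=j=0$. Using $\lambda\le1$ and (2),

$$d-k+\lambda p_k=d_t+\lambda\sum_{s<t}d_s+(1-\lambda)j\ \ge\ n(h_t+\lambda H_t)\ \ge\ n\big(h+\varepsilon+\lambda U(\varepsilon)\big).$$

Since $\mathrm H[w_0\mid m]\le n^5(h+\varepsilon+o(1))$, inequality (8) gives $\mathrm H[m]\ge n^5(U(\varepsilon)-o(1))$. Together with (6), Section 3.3 and $R\le C\le M$, this proves Theorem 1. □

### 3.5 Intermediate Values

**Corollary 1.** *Fix a sequence $(h_t)$ as in Theorem 1, a number $\varepsilon>0$, and $a,a'\in[L(\varepsilon),U(\varepsilon)]$. There are languages $W_n$, not necessarily ergodic, with the following limits in the scaling of Theorem 1. The profiles tend to $(h_t)$, the offline costs in both directions tend to $L$, and the incremental costs of $W_n$ and $W_n^*$ at $\varepsilon$ tend to $a$ and $a'$.*

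*Proof.* Choose the marker types once and independently. The forward marker is open with probability $\theta$, and the backward marker is open with probability $\theta'$. Otherwise they are sealed. Each word displays the types, and storing them costs at most two bits. The claims about the profile and the offline costs follow from Theorem 1.

Listeners for the components can be combined into a listener for the mixture. Conversely, conditioning a listener on the types gives listeners for the components, without increasing average memory or surprisal. We claim that the forward cost tends to

$$F_\theta(\varepsilon)=\inf\{\theta L(x)+(1-\theta)U(y):\ x,y>0,\ \theta x+(1-\theta)y\le\varepsilon\}.$$

The upper bound is immediate. For the lower bound, monotonicity makes the convergence in Theorem 1(c) uniform on $[\eta,\infty)$ for each $\eta>0$. Adding $\eta$ to each component's scaled excess surprisal and using convexity gives the lower bound $F_\theta(\varepsilon+\eta)$. Now let $\eta\to0$, using that $F$ is jointly convex in $(\theta,\varepsilon)$.

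Convexity also makes $F_\theta(\varepsilon)$ continuous for $0<\theta<1$. Continuity at the endpoints follows from

$$\max\Big\{\theta L\big(\tfrac{\varepsilon}{\theta}\big),\ (1-\theta)U\big(\tfrac{\varepsilon}{1-\theta}\big)\Big\}\le F_\theta(\varepsilon)\le\theta L(\varepsilon)+(1-\theta)U(\varepsilon).$$

So some $\theta$ gives the value $a$. The backward cost tends to $F_{\theta'}(\varepsilon)$, and we choose $\theta'$ in the same way. □

## 4 Binary Languages with Power-Law Decay

Here, we fix a single binary language and let $\varepsilon\to0$. We consider the decay $e_T\asymp T^{-\alpha}$ with $0<\alpha<1$, a form of the law proposed for natural text by Hilberg (1990).

For such a language, $L(\varepsilon)\asymp\varepsilon^{1-1/\alpha}$ and $U(\varepsilon)=O(\varepsilon^{-1/\alpha})$. Write $\approx$ for equality up to factors polynomial in $\log(1/\varepsilon)$. If $C_W\approx\varepsilon^{-\rho}$ and $M_W\approx\varepsilon^{-\mu}$, Proposition 1 forces

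$$1/\alpha-1\ \le\ \rho\ \le\ \mu\ \le\ 1/\alpha. \tag{9}$$

**Theorem 2.** *Let $0<\alpha<1$. Suppose each of the pairs $(\rho_+,\mu_+)$ and $(\rho_-,\mu_-)$ satisfies (9) and $\rho\ge\min(1,\mu)$. Then there is a binary ergodic language $W$ with $h>0$ and $e_T\asymp T^{-\alpha}$ such that*

$$C_W\approx\varepsilon^{-\rho_+},\qquad M_W\approx\varepsilon^{-\mu_+},\qquad C_{W^*}\approx\varepsilon^{-\rho_-},\qquad M_{W^*}\approx\varepsilon^{-\mu_-}.$$

Taking $\rho_\pm=\mu_\pm$ realizes every pair of incremental exponents in $[1/\alpha-1,1/\alpha]^2$. For $\alpha\le1/2$, the extra condition follows from (9), so (9) is the only constraint on all four exponents.

The proof occupies Sections 4.1–4.3.

### 4.1 Defining the Process

**Streams.** Fix a large integer *scale* $k$ and an exponent $\gamma\in[1/\alpha-1,1/\alpha]$. Let $b=2^{\lceil(1-\alpha)k\rceil}$. Let $r$ be the largest power of two with $rb\le\max(b,2^{\alpha\gamma k}/k^3)$. Then $rb$ is within a factor $O(k^3)$ of $2^{\alpha\gamma k}$.

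For $j\in\mathbb Z$, draw the following uniformly and independently:

- a table $X_j$ of $r$ entries of $b$ bits, and an index $J_j$ of $\log r$ bits, called the *key*;
- a table $z_j$ of $K=rb$ entries of $\log r$ bits, and an index $D_j$ of $\log K$ bits.

A *stream* is a sequence of bit strings called *records*. Record $j$ is

$$\begin{aligned}&\text{in a plain stream:}&&\big(X_j,\ J_j,\ X_{j-2}[J_j]\big),\\ &\text{in a sealed stream:}&&\big(X_j,\ J_j,\ X_{j-2}[J_j],\ z_j,\ D_j,\ J_{j+3}+z_{j-2}[D_j]\big).\end{aligned}$$

We call $X_{j-2}[J_j]$ the *quote*, and the last field of a sealed record the *ciphertext*.

At each scale $k\ge k_0$ we use four streams. Two run forward: a plain stream with $\gamma=\rho_+$ and a sealed stream with $\gamma=\mu_+$. The other two are the time reversals of a plain stream with $\gamma=\rho_-$ and a sealed stream with $\gamma=\mu_-$. All streams are independent.

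**Interleaving.** A record has $O(krb)=O(2^k/k^2+k2^{(1-\alpha)k})$ bits. For large $k_0$, the record lengths divided by $2^k$ sum to less than $1/4$ over all streams. Working upward through the scales, we can therefore give each stream one odd residue class modulo $2^k$ per bit of its record, with all classes disjoint.

Let $\omega$ be an independent uniform 2-adic integer, and put $\omega_k=\omega\bmod2^k$. *Block* $j$ of scale $k$ consists of the times $s$ with $\lfloor(s+\omega_k)/2^k\rfloor=j$. In particular, time 0 lies in block 0.

- Record $j$ of a stream is written, in order, at the times $s$ in block $j$ for which $s+\omega$ lies in that stream's classes.
- Other times with $s+\omega$ odd carry independent fair bits.
- Times with $s+\omega$ even carry a *clock bit*, the parity of the 2-adic valuation of $s+\omega$.

The result is stationary and has $h>0$. Its restriction to scales at most $k$ is a tower over the product of an odometer and a mixing system, and hence is ergodic. Ergodicity passes to the increasing limit. The mirror image is a process of the same form with the signs $\pm$ exchanged, so we only analyze $W$.

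The past determines $\omega$ almost surely. The only class modulo 4 on which $w_s$ is constant is $s+\omega\equiv2$. Inductively, exactly one of the two halves of the class $s+\omega\equiv0\pmod{2^k}$ is constant, and this identifies $\omega_{k+1}$.

**Fresh and Determined Bits.** Given the past, each bit is either uniform or determined. Apart from the clock, the determined bits are:

- in forward streams, the quotes, and also the keys if the stream is sealed;
- in reversed streams, with the original numbering of records, the entries $X_j[J_{j+2}]$, and also $z_j[D_{j+2}]$ if the stream is sealed.

Each of these can be located and computed from the current record so far and the five records read before it. In reversed streams, this does not use the tables $X$ and $z$.

The entropy rate is the probability that $w_0$ is not determined. So if a predictor computes some determined bits and guesses uniformly elsewhere, its excess surprisal is at most the density of the determined bits it misses.

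### 4.2 Profile and Upper Bounds

**Profile.** Let $T=6\cdot2^k$. From $\omega_k$ and the last $T$ bits, one can compute all determined bits except those of scales above $k$ and the clock bits with $2^k\mid s+\omega$. These exceptions have density $O(2^{-\alpha k})$. Hence

$$Th_{2T}\le \mathrm H[w_{T\ldots2T-1}\mid w_{0\ldots T-1}]\le k+T\big(h+O(2^{-\alpha k})\big).$$

Conversely, a quote bit of the forward plain stream of scale $k$ is uniform given $\omega$ and the last $2^k$ bits, because its source lies two blocks back. So $e_{2^k}\ge b2^{-k}\ge2^{-\alpha k}$. By monotonicity, $e_T\asymp T^{-\alpha}$.

**Incremental Cost.** The listener stores $(s+\omega)\bmod2^k$. For each stream of scale at most $k$, it stores the current record so far and the five preceding records, omitting the tables in reversed streams. Its excess surprisal is $O(2^{-\alpha k})$ and its memory is $O(k2^{\alpha\mu_+k})$. This is the required upper bound on $M_W$. It also suffices for $C_W$ when $\rho_+=\mu_+$.

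**Offline Cost.** Otherwise $\rho_+\ge1$. Start from the state of the listener above at time 0, and put $k_1=\lceil\alpha k+\log k\rceil$. For forward sealed streams of scale in $(k_1,k]$, discard the stored records. Keep only the keys $J_0,J_1,J_2$ and those bits of $X_{-2}[J_0]$, $X_{-1}[J_1]$ and $X_0[J_2]$ that have already appeared.

This is a function of the past, because the three keys can be decrypted from records $-5,\ldots,-1$. Together with $w_{0\ldots t-1}$, it determines any quote bit of these streams at time $t\ge0$.

The only additional bits missed are keys of scale above $k_1$. For each $t$, the probability that $w_t$ is such a bit is $O(k_12^{-k_1})=O(2^{-\alpha k})$. The sealed streams of scale at most $k_1$ take $O(2^{k_1})=O(k2^{\alpha k})$ bits. Since $\rho_+\ge1$, the whole summary has $O(k2^{\alpha\rho_+k})$ bits.

### 4.3 Lower Bounds

Let $k$ be the largest integer with $2^{-\alpha k}>4\varepsilon$. Then $2^k\varepsilon<b/4$, and a stream of scale $k$ and exponent $\gamma$ has $rb\approx\varepsilon^{-\gamma}$.

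Conditioning on $\omega$ cannot increase surprisal and does not change the entropy rate. Given $\omega$, every bit has nonnegative excess surprisal, by No Mindreading. We may therefore count only the quote bits of one stream, for which all surprisal is excess. Let $O$ consist of $\omega$ and all bits outside that stream. It is independent of the stream.

**Offline Cost.** Use the forward plain stream, and let $m$ be a summary counted in $C_W(\varepsilon)$. Record 1 lies within the times $0,\ldots,2^{k+1}-1$. Let $V$ consist of $m$, $O$, and records 0 and 1 without the key and quote of record 1.

Then $J_1$ is independent of $(V,X_{-1})$, and $\mathrm I[V:X_{-1}]\le \mathrm H[m]$. Summing the excess surprisals over these times and applying the chain rule and (3),

$$2^{k+1}\varepsilon\ \ge\ \mathrm H\big[X_{-1}[J_1]\mid V,J_1\big]\ \ge\ b-\mathrm H[m]/r .$$

Thus $\mathrm H[m]\ge rb/2\approx\varepsilon^{-\rho_+}$.

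**Incremental Cost.** Use the forward sealed stream. Take a listener with memory $B=\mathrm H[m_0]$ and excess surprisal at most $\varepsilon$. From now on, condition on $\omega_k=0$.

By stationarity, the entropy of $m_s$, averaged over the times $s$ of any block, is at most $B$. Choose $s_1$ in block $-1$ and $s_2$ in block $-4$ at which this entropy is at most $B$.

Let $V$ consist of $m_{s_1}$, $O$, and records $-1$ and $0$ without the key and quote of record 0. At each bit of that quote, the listener's state is a function of $V$, $J_0$ and the earlier bits of the quote. Stationarity and the chain rule give

$$2^k\varepsilon\ \ge\ \mathrm H\big[X_{-2}[J_0]\mid V,J_0\big].$$

Apart from $m_{s_1}$, the variable $V$ is independent of $X_{-2}$, so $\mathrm I[V:X_{-2}]\le B$.

Now apply Lemma 2 with $J=J_0$, $D=D_{-3}$, $\zeta=z_{-5}$ and $Z=X_{-2}$. Let $E$ consist of $m_{s_2}$, $O$, and records $-4,\ldots,0$ with four fields removed: $D_{-3}$, the ciphertext of record $-3$, and the key and quote of record 0.

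Then $(J,D)$ is independent of $(\zeta,E)$. Apart from $m_{s_2}$, the variable $E$ is independent of $\zeta$, so $\mathrm I[E:\zeta]\le B$. Running the listener from $s_2$ to $s_1$ shows that $(V,Z)$ is a function of $(E,D,J+\zeta[D])$. Lemma 2 and (3) yield

$$\frac b4\ >\ 2^k\varepsilon\ \ge\ b-\frac Br-b\sqrt{\frac{B}{rb}}-1 .$$

For large $k$, this is impossible if $B\le rb/16$. Hence $M_W(\varepsilon)\ge rb/16\approx\varepsilon^{-\mu_+}$, which completes the proof of Theorem 2. □

## 5 Consequences and Limitations

**Improving the Bounds.** To leading order in the scaling of Theorem 1, neither $L$ nor $U$ can be improved using the profile alone. Because of the type (open, absent), this remains true of any bound that is invariant under reversal, whatever other statistics it uses. Predictive rate–distortion does depend on direction, but it cannot close the gap in general. With sealed markers it certifies no more than $L$, although the true cost is $U$.

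**Comparing Languages.** Let two binary languages have decay exponents $0<\alpha'<\alpha<1$, so that the one with exponent $\alpha$ has stronger information locality. By Proposition 1, that language needs polynomially less memory whenever $1/\alpha'-1/\alpha>1$. By Theorem 2, it can need polynomially more whenever $1/\alpha'-1/\alpha<1$.

**Retrieval.** HDF show that retrieval can attain their bound for a process on which storage alone cannot. Theorem 1 gives the opposite extreme for every profile, in the large-vocabulary limit. With absent markers, the stored and retrieved bits must together match the cost of a window.

**Limitations.** Corollary 1 describes the possible values at each $\varepsilon$, not the possible shapes of whole curves. For $\alpha>1/2$, Theorem 2 leaves open the pairs with $\rho<\min(1,\mu)$. The constructed languages are artificial, and they do not indicate where natural languages lie between the two bounds.
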